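# The Rate Cost of Anytime Distortion Guarantees: A Cube-Root Law for Memoryless Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zecchin et al. introduced zero-delay compressors whose average distortion is at most $D+C/T$ for every source sequence and every horizon $T$, but gave no bound on their rate. We study how close any compressor with such a guarantee can come to the optimal rate. We assume a finite memoryless source with full support, an exact predictor, and an error-free channel. The target $D$ lies inside a linear piece, of slope $-s<0$, of the causal rate-distortion function.

The answer depends on the variance $V$ of the part of the distortion that the receiver cannot infer. Suppose that $V>0$, as is always the case for outage distortion. With ideal code lengths, the best achievable limit superior of the total excess length, in nats and divided by $(s^2VT)^{1/3}$, lies between $4.24$ and $12$. Instantaneous prefix codes have the same order $T^{1/3}$ under a no-tie condition. If the receiver were told the realized distortion, the excess would be only $O(\log T)$.

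## I. Introduction

### A. Context and Motivation

In prediction-powered communication [1], [2], two terminals share a predictor and use it to convey a source one symbol at a time. The design goal in [1] is to minimize the rate subject to

$$\frac1T\sum_{t=1}^T d(X_t,\hat X_t)\le D+\frac{C}{T^\gamma}\quad\text{for all }T\text{ and all source sequences.}\tag{1}$$

The two schemes of [1], online conformal sparse compression (OCSC) and online conformal rate-distortion compression (OCRDC), satisfy (1) with $\gamma=1$. Their rates are assessed only by experiment. This leaves open how much rate can be saved without giving up (1).

There is an obstacle even when the predictor is perfect. A code must keep a reserve of unspent distortion, and it regulates this reserve by switching codebooks. The receiver must know the codebook, but only the transmitter knows the reserve. A large reserve wastes rate, and a small one must be reported often. A related asymmetry is noted for erasures in [1, Sec. V]. We show that it determines the second-order rate already on an error-free channel.

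### B. Related Work

Under an expected-distortion constraint, time sharing of scalar quantizers is optimal for memoryless sources. This is due to Neuhoff and Gilbert [3], with extensions to side information and to instantaneous codes in [4], [5]. For block codes, a distortion constraint that holds for every sequence leads to a total redundancy of order $\log T$ under regularity conditions [6], [7]. Those codes see the whole block and serve a single horizon.

The closest result is due to Liu [8]. It shows that a hard running coverage constraint in conformal prediction costs $\Theta(\log T)$ at a known horizon and $\Theta(T^{1/3})$ uniformly over horizons. Like [8], we split the cost into unused slack and a control term. In [8], as in the power-delay law of Berry and Gallager [9], one agent observes the slack, and the control term comes from the curvature of the cost function. Here the cost function is linear near $D$, so the curvature hypothesis of [8] fails. Our control term is instead a mutual information. A different cost of long-run coverage is studied in [10].

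Our converse uses an entropy balance of the kind found in data-rate theorems for control [11]. Fisher information appears in a related pursuit problem in [13], and the Airy ground state appears for constrained Brownian motion in [14]. Our code uses threshold-triggered sign reports, as Guo and Kostina do [12]. The timing of a report is free in [12], whereas here it must be paid for.

### C. Contributions

Our results hold for finite memoryless sources with full support, at targets that are not corners of the rate-distortion function.

- We identify the *hidden variance* $V$ as the source parameter that governs the cost of (1). With ideal code lengths, every code has redundancy at least $(4.24-o(1))(s^2VT)^{1/3}$ nats along a sequence of horizons.
- We construct a code that satisfies (1) on every sequence. When $V>0$, its redundancy with ideal code lengths is at most $12(s^2VT)^{1/3}$ nats at all large horizons. The two bounds differ by a factor below three, whatever the source and the distortion measure.
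- For instantaneous prefix codes, we achieve $O(T^{1/3})$. This order is optimal when $V>0$ and a no-tie condition holds.
- We show that revealing the realized distortion to the receiver reduces the redundancy to $O(\log T)$.

Section II gives the model. Sections III and IV present the converse and the code. Section V compares them with the schemes of [1], and Section VI concludes. Proofs are in the Appendix.

## II. System Model

The source alphabet $\mathcal X$ and the context alphabet $\mathcal Y$ are finite. The distortion $d:\mathcal X^2\to[0,D_{\max}]$ satisfies $d(x,x)=0$. Logarithms are natural.

A *codebook* specifies, for each context $y$, a finite set of messages $m$, their reconstructions, and lengths satisfying $\sum_m e^{-\ell(m|y)}\le1$. In slot $t$, both terminals see $Y_t$, and the codebook is determined by the past messages and contexts. The transmitter chooses $M_t$ from $(X^t,Y^t)$, and the receiver immediately outputs its reconstruction $\hat X_t$. We write $\ell_t$ for the length and $d_t=d(X_t,\hat X_t)$. Private and shared randomization are allowed.

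We consider two classes of codes.

- *Entropy codes* may use real lengths, such as the lengths $-\log\hat p$ in the OCRDC objective. This is the accounting of causal source coding [3].
- *Prefix codes* use prefix-free sets of binary words, with each bit counted as $\log 2$ nats. A set consisting of the empty word alone is allowed.

Fix $C\ge0$ and $\gamma\in(0,1]$. Let $\Lambda_0=0$ and $\Lambda_t=Dt+Ct^{1-\gamma}$. The increments $D_t=\Lambda_t-\Lambda_{t-1}$ satisfy $D_t\ge D$ and $D_t\to D$. Requirement (1) says that the *slack*

$$B_t=\Lambda_t-\sum_{i\le t}d_i$$

is never negative.

Rates are evaluated for i.i.d. pairs $(X_t,Y_t)\sim P$, where $P$ has full support and is known at both ends.

A *scalar code* $Q$ is a codebook together with an encoder map $(x,y)\mapsto m$. In the entropy class, we take the scalar codes to be the quantizers $m=\hat x=Q(x,y)$, with lengths matched to the conditional law of their output. The receiver's observation is $O=(Y,M)$, with law $q_Q$. Define

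$$R(Q)=\mathbb E[\ell],\qquad \bar d(Q)=\mathbb E[d],\qquad v(Q)=\mathbb E[\operatorname{Var}(d\mid O)].$$

In either class, the best rate under an expected-distortion constraint is [3]–[5]

$$r(D)=\min\{\mathbb E_\pi R(Q):\ \mathbb E_\pi\bar d(Q)\le D\},$$

where $\pi$ ranges over distributions on scalar codes. This function is convex and has finitely many linear pieces. It and all quantities derived from it refer to the class under consideration.

**Assumption 1.** The target satisfies $D>0$ and $r(D)>0$, and it is not a corner of $r$.

Near $D$ we then have $r(D')=J-sD'$ with $s>0$. Every scalar code has *excess*

$$\varepsilon(Q)=R(Q)+s\bar d(Q)-J\ge0.$$

Let $\mathcal Q^*$ be the set of *optimal* codes, those with zero excess. It contains codes $Q_-$ and $Q_+$ with $\bar d(Q_-)<D<\bar d(Q_+)$.

An optimal prefix code uses all of its words, since otherwise its expected length could be reduced. Hence $\mathcal Q^*$ is finite. Only finitely many pairs $(R,\bar d)$ lie below any given rate, so all other codes have excess at least some $\varepsilon_0>0$.

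**Definition 1.** The *hidden variance* is

$$V=\min\{\mathbb E_\pi v(Q):\ \pi\text{ supported on }\mathcal Q^*,\ \mathbb E_\pi\bar d(Q)=D\}.\tag{2}$$

The *redundancy* of a code is $\rho_T=\mathbb E\sum_{t\le T}\ell_t-T\,r(\Lambda_T/T)$.

For all large $T$, linearity of $r$ gives

$$\rho_T=s\,\mathbb EB_T+\sum_{t\le T}\mathbb E[\ell_t+sd_t-J].\tag{3}$$

For the outage distortion $d(x,\hat x)=\mathbb 1\{x\ne\hat x\}$, we always have $V>0$. Indeed, every cell of an optimal code contains its own reconstruction, since otherwise relabeling the cell would lower the distortion without raising the rate. Thus $\bar d(Q)>0$ implies $v(Q)>0$ on $\mathcal Q^*$.

## III. A Converse for Anytime Distortion Guarantees

### A. Impact of Hidden Distortion

Once the transmitter's past is fixed, any code acts on $(X_t,Y_t)$ as a scalar code $Q_t$, which the receiver need not know. In the entropy class, we take $Q_t$ to be the induced quantizer and set $O_t=(Y_t,\hat X_t)$. In the prefix class, we set $O_t=(Y_t,M_t)$. Let $\mathcal G_t$ be generated by $O^t$ and all random seeds of the code.

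If one prefix codebook had two optimal encoders, the transmitter could signal at no cost by choosing between them. Our converse for prefix codes excludes this case.

**Assumption 2** (prefix class only). No two distinct optimal scalar codes have the same codebook.

This holds for every binary source under outage distortion. In each context, an optimal code then either sends nothing or sends the bit without error.

**Lemma 1.** *Under Assumption 1, and Assumption 2 for the prefix class, there are finite constants $K,\chi$ with the following property. Every code admits numbers $\Delta_t\ge0$ and $\mathcal G_{t-1}$-measurable codes $Q_t^*\in\mathcal Q^*$ such that*

$$\rho_T\ge s\,\mathbb EB_T+\sum_{t\le T}\Delta_t\quad\text{for all large }T,\tag{4}$$

$$\Pr[Q_t\ne Q_t^*]\le K\Delta_t,\qquad I(O_t;Q_t\mid\mathcal G_{t-1})\le\chi\Delta_t.\tag{5}$$

*For the entropy class, $\chi=1$.*

*Proof:* See Appendix A.

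Thus a code pays whenever it departs from what the receiver expects. It also pays for everything that its output reveals about the past.

### B. Theoretical Guarantees

Let $-\alpha_1=-2.3381\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$. We write $x_+$ and $x_-$ for positive and negative parts. The next lemma shows that keeping the slack small requires a steady flow of information.

**Lemma 2.** *In the setting of Lemma 1, suppose that $\mathbb E(B_t)_-=o(t^{1/3})$ and that $\mathbb EB_t\le\beta t^{1/3}$ for all large $t$, where $\beta>0$. Then*

$$\liminf_{T\to\infty}\ T^{-1/3}\sum_{t\le T}\Delta_t\ \ge\ \frac{8\alpha_1^3V}{9\chi\beta^2}.$$

*Proof:* See Appendix B.

**Theorem 1.** *Under Assumption 1, every entropy code that satisfies (1) has*

$$\limsup_{T\to\infty}\frac{\rho_T}{T^{1/3}}\ \ge\ \alpha_1(6s^2V)^{1/3}\ \ge\ 4.24\,(s^2V)^{1/3}.\tag{6}$$

*Under Assumptions 1 and 2, the lower bound $\alpha_1(6s^2V/\chi)^{1/3}$ holds in the prefix class. Both statements remain true if (1) is weakened to $\mathbb E(B_T)_-=o(T^{1/3})$.*

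*Proof:* See Appendix C.

The last sentence shows that the cost is not caused by atypical sequences. It persists when violations are allowed, provided that their expected size is $o(T^{1/3})$.

## IV. Slack-Reporting Compression

### A. Slack-Reporting Compression

In *slack-reporting compression* (SRC), the receiver keeps an estimate $\hat B$ of the slack that is accurate to order $t^{1/3}$. Of order $T^{1/3}$ corrections are needed up to time $T$. Specifying their exact times would cost an extra factor $\log T$. SRC avoids this factor by using lower thresholds at coarser dyadic times. Almost all corrections then occur at times that are cheap to describe.

Let $\pi$ attain (2), fix a small $\eta\in(0,1)$, and put

$$\pi^\pm=(1-\eta)\pi+\eta\,\delta_{Q_\pm},\qquad V'=V+2\eta D_{\max}^2.$$

Epoch $j$ consists of $4j^2$ frames of $j$ slots, so it ends at time $j^2(j+1)^2$. Epochs before a large constant $j_0$ are sent losslessly. In epoch $j\ge j_0$, define

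$$w=w_j=4(V'/s)^{1/3}j^{4/3},\qquad \theta_k=w\,(1-0.1\cdot0.8^k).$$

Choose the integer $k_{\max}$ so that $h=j2^{k_{\max}}$ satisfies

$$\tfrac12\,10^{-5}<V'h/w^2\le10^{-5}.\tag{7}$$

Number the frames of the epoch from $0$. The *level* of frame $i$ is the least $k\in\{0,\dots,k_{\max}\}$ such that $2^{k_{\max}-k}$ divides $i$.

At the start of epoch $j_0$, set $\hat B=B$. In each later slot, both terminals add $D_t-\mathbb E[d_t\mid Q_t,O_t]$ to $\hat B$. The error $e=B-\hat B$ is known to the transmitter. At the start of a frame of level $k$, SRC takes three steps.

1. **Correction.** Set $U=\operatorname{sign}(e)$ if $|e|>\theta_k$, and $U=0$ otherwise. Add $\theta_0U$ to $\hat B$.
2. **Alarm.** Set $A=1$ if $B<2jD_{\max}$, and $A=0$ otherwise.
3. **Mode.** If $A=1$, code the frame losslessly. Otherwise, use mode $\pi^-$ if $\hat B<w+4jD_{\max}$, and mode $\pi^+$ if not.

Mode $\pi^\pm$ assigns scalar codes to slots by a fixed schedule, in the proportions $\pi^\pm$ up to rounding.

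It remains to convey $(U,A)$. In the entropy class, the pair is prepended to the first message of the frame. The values $U=\pm1$ each get coding probability $p_k/2$, where $p_k=10^{-5}4^{-k}$. The value $A=1$ gets coding probability $j^{-2}$.

A prefix code cannot afford even one flag bit per frame, so we use an escape pattern, as in bit stuffing. Designate one word of $Q_-$ for each context. Since $R(Q_-)>0$, this code emits the designated word with some probability $q_0<1$. Fix an integer $n_0$ with $q_0^{n_0}\le1/4$.

The first $n_0(k+1)=O(\log j)$ slots of the frame form a *header*, which uses the codebook of $Q_-$. If $(U,A)=(0,0)$, the header is encoded with $Q_-$. Otherwise, the transmitter sends the designated words regardless of the source. Whenever the entire header consists of designated words, three bits specifying $(U,A)$ are prepended to the next message.

The receiver thus learns $(U,A)$, and hence which encoder was used in the header. It then performs the above updates in their original order. The mode applies to the remaining slots of the frame.

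### B. Theoretical Guarantees

**Theorem 2.** *Under Assumption 1, and for $j_0$ large enough, SRC satisfies (1) for every sequence of symbols and contexts. In both classes, it has $\rho_T=O(T^{1/3})$. In the entropy class, if $V>0$ and $\eta$ is small enough, then*

$$\rho_T\le12\,(s^2VT)^{1/3}\quad\text{for all large }T.$$

*Proof:* See Appendix D.

Theorems 1 and 2 also locate a critical exponent in (1). For large $T$, the expected rate is

$$r(D)+\rho_T/T-sCT^{-\gamma}.$$

Suppose that $V>0$ and that the assumptions of Theorem 1 hold. If $\gamma>2/3$, every code exceeds $r(D)$ by order at least $T^{-2/3}$ infinitely often. If $\gamma<2/3$ and $C>0$, the expected rate of SRC is eventually below $r(D)$.

The next result identifies the origin of the cube root.

**Proposition 1.** *The following statements hold in both classes.*

*(i) Under Assumption 1, if the receiver is told $d_t$ at no cost after each slot, then some code satisfies (1) and has $\rho_T=O(\log T)$.*

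*(ii) Consider fair bits without context, outage distortion, $0<D<1/2$, and $C=0$. For each $T$ known in advance, some code satisfies (1) at all times up to $T$ and has $\rho_T=O(\log^2T)$.*

*Proof:* See Appendix E.

By (i), the cube root is a cost of informing the receiver. By (ii), the bound (6) cannot be replaced by a bound at a single horizon fixed before the code is chosen.

## V. Example: Fair Bits

Consider fair bits without context, outage distortion, $0<D<1/2$, and $\gamma=1$. In both classes, the optimal scalar codes either send the bit or remain silent. Hence

$$r(D)=(1-2D)\log2,\qquad s=2\log2,\qquad V=D/2.$$

With the exact predictor, OCRDC spends one bit in every slot. OCSC spends at least one bit whenever the symbol lies in its high-probability set. By the proof of [1, Thm. 1], this happens in a fraction at least $1-D-O(1/T)$ of the slots. Converting our bounds to bits gives the following comparison.

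| Code satisfying (1) | Expected bits per symbol |
|---|---|
| OCRDC [1] | $1$ |
| OCSC [1] | at least $1-D-O(1/T)$ |
| SRC, prefix class | $1-2D+O(T^{-2/3})$ |
| SRC, entropy class | at most $1-2D+17.1\,D^{1/3}T^{-2/3}$ for large $T$ |
| Any code in either class | at least $1-2D+6\,D^{1/3}T^{-2/3}$ infinitely often |

On this source, the rates of [1] can be lowered by a constant per symbol without weakening the guarantee. The remaining gap, of order $T^{-2/3}$, cannot be removed.

## VI. Conclusion

For memoryless sources with positive hidden variance, and away from corners, the optimal redundancy under an anytime distortion guarantee has order $T^{1/3}$. With ideal code lengths, we have determined its coefficient to within a factor below three. For prefix codes without ties, we have determined its order. The exact coefficient remains open. We have not treated corners, sources with memory, or erasure channels, and the constants of SRC are not tuned for short sequences.

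## References

[1] M. Zecchin, U. K. Ganesan, G. Durisi, P. Popovski, and O. Simeone, "Prediction-powered communication with distortion guarantees," arXiv:2509.24373, 2025.

[2] U. K. Ganesan, G. Durisi, M. Zecchin, P. Popovski, and O. Simeone, "Online conformal compression for zero-delay communication with distortion guarantees," arXiv:2503.08340, 2025.

[3] D. L. Neuhoff and R. K. Gilbert, "Causal source codes," *IEEE Trans. Inf. Theory*, vol. 28, no. 5, 1982.

[4] T. Weissman and N. Merhav, "On causal source codes with side information," *IEEE Trans. Inf. Theory*, vol. 51, no. 11, 2005.

[5] Y. Kaspi and N. Merhav, "Zero-delay and causal single-user and multi-user lossy source coding with decoder side information," arXiv:1301.0079, 2013.

[6] Z. Zhang, E.-h. Yang, and V. K. Wei, "The redundancy of source coding with a fidelity criterion, Part one: Known statistics," *IEEE Trans. Inf. Theory*, vol. 43, no. 1, 1997.

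[7] Y. Fan, "Exact redundancy under average and almost-sure distortion constraints," arXiv:2611.19729, 2026.

[8] M. Liu, "The price of hard coverage constraints in online conformal prediction," arXiv:2611.22646, 2026.

[9] R. A. Berry and R. G. Gallager, "Communication over fading channels with delay constraints," *IEEE Trans. Inf. Theory*, vol. 48, no. 5, 2002.

[10] Y. Gui, R. F. Barber, and C. Ma, "The cost of enforcing long-run coverage: A phase transition in online conformal prediction," arXiv:2611.21542, 2026.

[11] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, vol. 43, no. 2, 2004.

[12] N. Guo and V. Kostina, "Optimal causal rate-constrained sampling of the Wiener process," arXiv:1909.01317, 2019.

[13] M. Lifshits and E. Setterqvist, "Energy of taut strings accompanying Wiener process," arXiv:1405.1651, 2014.

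[14] P. L. Ferrari and H. Spohn, "Constrained Brownian motion: Fluctuations away from circular and parabolic barriers," *Ann. Probab.*, vol. 33, no. 4, 2005.

[15] D. A. Freedman, "On tail probabilities for martingales," *Ann. Probab.*, vol. 3, no. 1, 1975.

## Appendix: Proofs

Let $\mathcal F_t$ be generated by $(X^t,Y^t)$ and the seeds. The code $Q_t$ is $\mathcal F_{t-1}$-measurable, and $O_t$ depends on $\mathcal F_{t-1}$ only through $Q_t$.

### A. Proof of Lemma 1

**Entropy class.** Kraft's inequality, the chain rule, and the independence of future contexts give

$$\mathbb E\sum_{t\le T}\ell_t\ge H(M^T|Y^T,\mathcal G_0)\ge H(\hat X^T|Y^T,\mathcal G_0)=\sum_{t\le T}H(\hat X_t|Y_t,\mathcal G_{t-1}).$$

By (3), inequality (4) therefore holds with

$$\Delta_t=H(\hat X_t|Y_t,\mathcal G_{t-1})+s\,\mathbb Ed_t-J=I(O_t;Q_t|\mathcal G_{t-1})+\mathbb E\,\varepsilon(Q_t).$$

This also proves the second part of (5), with $\chi=1$.

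We next show that distinct optimal quantizers have distinct output laws. Suppose that $Q\ne Q'$ are optimal and share the law $q$. Consider the pointwise cost $-\log q(\hat x|y)+s\,d(x,\hat x)$. Under any quantizer $Q''$, its mean is at least $R(Q'')+s\bar d(Q'')\ge J$. The first inequality is strict unless $Q''$ has law $q$.

Both $Q$ and $Q'$ have mean cost $J$, so both minimize the cost at every $(x,y)$. Change $Q$ to agree with $Q'$ at exactly one point where they differ. The resulting quantizer has mean cost $J$ and a different law, which is a contradiction.

Let $\delta_0>0$ be the least $\ell_1$ distance between the laws of distinct optimal quantizers. Let $\bar q$ be the law of $O_t$ given $\mathcal G_{t-1}$, and let $Q_t^*$ be an optimal quantizer whose law is nearest to $\bar q$. Every other optimal law is at distance at least $\delta_0/2$ from $\bar q$. Pinsker's inequality yields

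$$\Delta_t=\mathbb E\big[\mathrm{KL}(q_{Q_t}\|\bar q)+\varepsilon(Q_t)\big]\ge\min\{\delta_0^2/8,\varepsilon_0\}\Pr[Q_t\ne Q_t^*].$$

**Prefix class.** Take $\Delta_t=\mathbb E\,\varepsilon(Q_t)$, so that (4) follows from (3). The current codebook is $\mathcal G_{t-1}$-measurable. If it belongs to an optimal code, let $Q_t^*$ be that code, which is unique by Assumption 2, and put $\tilde q=q_{Q_t^*}$. Otherwise, put $Q_t^*=Q_-$ and $\tilde q(y,m)=P(y)e^{-\ell(m|y)}$.

In both cases, $Q_t\ne Q_t^*$ implies $\varepsilon(Q_t)\ge\varepsilon_0$. This gives the first part of (5).

Since $\tilde q$ is a $\mathcal G_{t-1}$-measurable subprobability,

$$I(O_t;Q_t|\mathcal G_{t-1})\le\mathbb E\,\mathrm{KL}(q_{Q_t}\|\tilde q).$$

The divergence vanishes if $Q_t=Q_t^*$. Otherwise, it is at most $\log(1/\min P)$ in the first case, because an optimal code uses every word. In the second case, it is at most $R(Q_t)\le J+\varepsilon(Q_t)$. Both bounds are at most a constant times $\varepsilon(Q_t)$. ∎

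### B. Proof of Lemma 2

Fix $\alpha\in(0,\alpha_1)$.

**Step 1: a test function.** We construct a smooth, compactly supported function $u$ such that

$$\varphi(x):=u'(x)-\tfrac12u(x)^2\ge2(\alpha-x)\qquad\text{for }x\ge0.\tag{8}$$

Choose $\alpha'\in(\alpha,\alpha_1)$ and put $u_0(x)=-2\,\mathrm{Ai}'(x-\alpha')/\mathrm{Ai}(x-\alpha')$. This function is smooth on a neighborhood of $[0,\infty)$ and is $O(\sqrt x)$ at infinity. The Airy equation gives $u_0'-u_0^2/2=2(\alpha'-x)$.

Let $\zeta$ be smooth and $[0,1]$-valued, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $x_0>\alpha'$, the function $u(x)=u_0(x)\zeta(x/x_0)$ satisfies, for $x\ge0$,

$$\varphi(x)\ge2\zeta(x/x_0)(\alpha'-x)-O(x_0^{-1/2})\ge2(\alpha'-x)-O(x_0^{-1/2}).$$

Take $x_0$ large, and extend $u$ smoothly to negative $x$ with compact support. Then (8) holds, and $\varphi$ is bounded and Lipschitz.

**Step 2: a one-slot inequality.** Let $\xi$ be independent of $Z$, with mean zero, variance $\sigma^2$, and $|\xi|\le D_{\max}$. For $b\ge1$, we claim that

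$$I(\xi;Z-\xi)\ge\frac{\sigma^2}{b^2}\,\mathbb E\varphi(Z/b)-O(b^{-3}),\tag{9}$$

with a constant that depends only on $u$ and $D_{\max}$.

Put $f(\xi,z)=-\xi\,u(z/b)/b$, and let $\xi'$ be an independent copy of $\xi$. The Donsker–Varadhan inequality, applied conditionally on $Z-\xi$, gives

$$I(\xi;Z-\xi)\ge\mathbb Ef(\xi,Z-\xi)-\mathbb E\log\mathbb E_{\xi'}e^{f(\xi',Z-\xi)}.$$

By Taylor's theorem, the two expectations equal $\sigma^2\mathbb Eu'(Z/b)/b^2$ and $\sigma^2\mathbb Eu(Z/b)^2/(2b^2)$, respectively, up to $O(b^{-3})$. This proves (9).

**Step 3: entropy balance.** Consider the window $j^4<t\le(j+1)^4$, and let $\delta_j$ be the sum of $\Delta_t$ over it. We will prove that

$$\chi\delta_j\ge\Big(\frac{32\alpha^3V}{27\beta^2}-o(1)\Big)j^{1/3}.\tag{10}$$

We may assume that $\delta_j\le j$. By (5), the number $N$ of slots in the window with $Q_t\ne Q_t^*$ then satisfies $\mathbb EN\le Kj$.

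Let $\nu_t$ be the conditional law of the distortion under $Q_t^*$, given the output $O_t$. If $Q_t^*$ cannot produce $O_t$, let $\nu_t$ be the point mass at $0$. Set $\tilde d_t=d_t$ when $Q_t=Q_t^*$. Otherwise, draw $\tilde d_t$ afresh from $\nu_t$, and include this draw in $\mathcal F_t$.

Given $(\mathcal F_{t-1},O_t)$, the law of $\tilde d_t$ is always $\nu_t$, which is $\mathcal G_t$-measurable. Hence

$$\xi_t=\tilde d_t-\mathbb E[\tilde d_t|\mathcal G_t]$$

is independent of $\mathcal F_{t-1}$ given $\mathcal G_t$, and it is a martingale difference. Write $\sigma_t^2=\mathbb E[\xi_t^2|\mathcal G_t]$.

Define $S_{j^4}=B_{j^4}$ and $S_t=S_{t-1}+D_t-\tilde d_t$. Then $|S_t-B_t|\le D_{\max}N$, and $S_t$ takes at most $(t+1)^{|\mathcal X|^2}$ values. Conditional independence gives

$$H(S_t|\mathcal G_t)-H(S_{t-1}|\mathcal G_t)=I(\xi_t;S_t|\mathcal G_t).$$

Data processing and (5) give

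$$H(S_{t-1}|\mathcal G_{t-1})-H(S_{t-1}|\mathcal G_t)=I(S_{t-1};O_t|\mathcal G_{t-1})\le\chi\Delta_t.$$

Summing over the window, we obtain

$$\sum_tI(\xi_t;S_t|\mathcal G_t)\le\chi\delta_j+O(\log j).\tag{11}$$

**Step 4: variance in a block.** The window contains $4j$ disjoint blocks of the form $(\tau,\tau+j^2]$. In Steps 4 and 5, sums run over one block, and the error terms are uniform over blocks.

The minimum in (2) is convex in the target, and $D$ is interior to its domain. There is therefore a number $\lambda$ such that

$$v(Q)\ge V+\lambda(\bar d(Q)-D)\qquad\text{for all }Q\in\mathcal Q^*.$$

The bounded variable $\sigma_t^2-V-\lambda(d_t-D)$ thus has nonnegative mean given $\mathcal F_{t-1}$ whenever $Q_t=Q_t^*$. Subtracting conditional means and using the orthogonality of martingale differences, we get

$$\mathbb E\Big(j^2V-\sum\sigma_t^2\Big)_+\le|\lambda|\,\mathbb E\Big|\sum(d_t-D)\Big|+O(j+\mathbb EN).$$

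The right side is $o(j^2)$. Indeed,

$$\sum(d_t-D)=B_\tau-B_{\tau+j^2}+\sum(D_t-D),$$

and the hypotheses give $\mathbb E|B_t|=O(j^{4/3})$.

Let $\iota_t$ be the indicator of $\sum_{i=\tau+1}^t\sigma_i^2\le j^2V$. It is $\mathcal G_t$-measurable. The sum $\sum\iota_t\sigma_t^2$ lies between $\min\{j^2V,\sum\sigma_t^2\}-D_{\max}^2$ and $j^2V$. Therefore,

$$\mathbb E\Big|\sum\iota_t\sigma_t^2-j^2V\Big|=o(j^2).\tag{12}$$

**Step 5: information in a block.** Put $c=3\beta/(2\alpha)$, $b=cj^{4/3}$, and $Z_t=S_\tau-\sum_{i=\tau+1}^t\xi_i$. The difference $S_t-Z_t$ is $\mathcal G_t$-measurable. Apply (9) conditionally on $\mathcal G_t$ when $\iota_t=1$, and use nonnegativity of information otherwise. This yields

$$I(\xi_t;S_t|\mathcal G_t)\ge b^{-2}\,\mathbb E\big[\iota_t\sigma_t^2\varphi(Z_{t-1}/b)\big]-O(b^{-3}).$$

Moreover,

$$\mathbb E|Z_{t-1}-(B_\tau)_+|\le D_{\max}(j+\mathbb EN)+\mathbb E(B_\tau)_-=o(b).$$

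Since $\varphi$ is bounded and Lipschitz, (12) and then (8) give

$$\sum I(\xi_t;S_t|\mathcal G_t)\ge\frac{j^2}{b^2}\Big(V\,\mathbb E\varphi\big((B_\tau)_+/b\big)-o(1)\Big)\ge\frac{j^2}{b^2}\big(2V(\alpha-\beta/c)-o(1)\big).$$

Here $\alpha-\beta/c=\alpha/3$. Adding the $4j$ blocks and using (11) proves (10).

Finally, sum (10) over the windows contained in $[1,T]$. For these windows, $\sum j^{1/3}\sim\frac34T^{1/3}$. Letting $\alpha\uparrow\alpha_1$ completes the proof. ∎

### C. Proof of Theorem 1

Let $\kappa=\limsup\rho_T/T^{1/3}$, which we may assume to be finite. By (4) and the hypothesis on $(B_T)_-$, the number $\beta_0=\limsup\mathbb EB_T/T^{1/3}$ is finite and nonnegative. For every $\beta>\beta_0$, inequality (4) and Lemma 2 give

$$\kappa+s(\beta-\beta_0)\ge\frac{s\beta}2+\frac{s\beta}2+\frac{8\alpha_1^3V}{9\chi\beta^2}\ge\alpha_1\Big(\frac{6s^2V}{\chi}\Big)^{1/3}.$$

The last step is the arithmetic-geometric mean inequality. Now let $\beta\downarrow\beta_0$. ∎

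### D. Proof of Theorem 2

Statements that require $j$ to be large are ensured by the choice of $j_0$.

**Step 1: the guarantee.** We show by induction that every frame of epoch $j\ge j_0$ starts with $B\ge Dj/2$. This holds after the initial lossless epochs.

Without an alarm, $B\ge jD_{\max}\ge D(j+1)/2$ throughout the frame. With an alarm, only the header can incur distortion, and it incurs at most $O(\log j)\le Dj/4$. The slack then stays positive and ends at no less than $5Dj/4\ge D(j+1)/2$. This proves (1) for every input sequence.

**Step 2: the estimation error.** In each slot, $e$ changes by $-\xi_t$, where

$$\xi_t=d_t-\mathbb E[d_t|Q_t,O_t].$$

These are martingale differences bounded by $D_{\max}$, with conditional variances $v(Q_t)$. Over any frame, the variances sum to at most

$$j(V+\eta D_{\max}^2)+O(\log j)\le jV'.$$

After the correction step of a level-$k$ frame, $|e|\le\theta_k\le w$. Indeed, by induction $|e|\le w+jD_{\max}\le2\theta_0$ just before the step, and a nonzero correction reduces $|e|$ by $\theta_0$.

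**Step 3: the slack.** By Step 2, a frame that starts with $B<4jD_{\max}$ is not in mode $\pi^+$. A frame that starts with $B\ge L_j:=2w_j+4jD_{\max}$ is in mode $\pi^+$.

Call a frame *typical* if the slack falls by at least $c_0j$ in mode $\pi^+$, or rises by at least $c_0j$ in the other modes. Given the past at the start of a frame, its scalar codes are fixed and its distortions are independent. For a small constant $c_0>0$, Hoeffding's inequality shows that the frame is atypical with probability $e^{-\Omega(j)}$.

Fix $\epsilon\in(0,1)$ with $D\epsilon^4<c_0(1-\epsilon^4)$. With probability $1-e^{-\Omega(j)}$, all frames in epochs $\lfloor\epsilon j\rfloor,\dots,j$ are typical. This event has two consequences.

First, the slack begins this period at no more than $(D+o(1))\epsilon^4j^4$. Frames that start above $L_j$ lower it by at least $c_0$ per slot. It therefore falls below $L_j$ before epoch $j$, and afterwards it never exceeds $L_j+O(j)$ during the period.

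Second, consider epochs $j-1$ and $j$. A frame that starts below $4(j-1)D_{\max}$ raises the slack by at least $c_0(j-1)$. Every other frame ends with $B\ge2jD_{\max}$. Alarms therefore stop after a bounded number of frames of epoch $j-1$, and none occurs in epoch $j$.

Since $B_t\le\Lambda_t$ always, it follows that

$$\mathbb EB_t\le2w_j+O(j)\qquad\text{for all }t\text{ in epoch }j.\tag{13}$$

An alarm occurs in epoch $j$ with probability $e^{-\Omega(j)}$, and its cost is polynomial in $j$. All alarms together thus add $O(1)$ to the sum in (3).

**Step 4: the corrections.** Put

$$n_j=4j^3V'/w_j^2=\tfrac14(s^2V')^{1/3}j^{1/3},\qquad n_j'=2\cdot10^5\,n_j+1.$$

By (7), epoch $j$ has at most $n_j'$ frames of level $0$, and at most $2^{k-1}n_j'$ frames of level $k\ge1$.

Each nonzero correction lowers $e^2$ by at least $\theta_0^2=0.81w^2$. The epoch starts with $e^2\le4\theta_0^2$, and its slots raise $\mathbb Ee^2$ by at most $4j^3V'$ in total. Hence

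$$\mathbb E[\text{number of nonzero corrections}]\le n_j/0.81+4.\tag{14}$$

Now fix a frame of level $k\ge1$. The frame that starts $h2^{-k}$ slots earlier lies in the same epoch and has level at most $k-1$. After its correction step, $|e|\le\theta_{k-1}$. All frames in between have level greater than $k$.

Suppose that the fixed frame has $U\ne0$, and consider the first nonzero correction after the earlier frame. Its threshold is at least $\theta_k$. Thus some partial sum of the $\xi_t$ over these $h2^{-k}$ slots exceeds, in absolute value,

$$x=\theta_k-\theta_{k-1}=0.02\,w\,0.8^{k-1}.$$

The conditional variances sum to at most $\bar v=V'h2^{-k}$. Freedman's inequality [15] bounds the probability of such a partial sum by

$$2\exp\Big(-\frac{x^2}{2\bar v+2D_{\max}x}\Big).$$

The ratio $x/\bar v$ is largest at $k=k_{\max}$. Since $0.8<2^{-1/4}$ and $2^{k_{\max}}=\Theta(j^{5/3})$, it is $O(j^{1/3-5/12})$. So $D_{\max}x\le\bar v$. By (7),

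$$x^2/(4\bar v)\ge20\cdot1.28^{k-1}\ge15+5k.$$

For every frame of level $k\ge1$, we conclude that

$$\Pr[U\ne0]\le2e^{-15-5k}.\tag{15}$$

**Step 5: the rate.** Slots coded with optimal scalar codes contribute zero to the sum in (3). Apart from alarms, only the reports remain to be counted.

In the entropy class, the flags $A=0$ cost $O(1)$ per epoch. The reports $U=0$ cost at most

$$1.001\cdot10^{-5}\,n_j'\Big(1+\sum_{k\ge1}2^{k-1}4^{-k}\Big)\le3.01\,n_j+O(1).$$

A nonzero report at level $k$ has length $\log(2\cdot10^5)+k\log4$. By (14), the first term contributes at most $15.08\,n_j+O(1)$ in expectation. By (15), the second contributes at most

$$n_j'\sum_{k\ge1}2^ke^{-15-5k}\,k\log4\le0.01\,n_j+O(1).$$

The epoch therefore costs at most $19n_j+O(1)$. For $T$ in epoch $j$, we have $T\sim j^4$. Equations (3) and (13) then give

$$\rho_T\le2sw_j+19\sum_{i\le j}n_i+O(j)=\Big(8+\frac{57}{16}+o(1)\Big)(s^2V'T)^{1/3}.$$

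Since $8+57/16<12$, the stated constant follows when $V>0$ and $\eta$ is small.

In the prefix class, a frame with $U\ne0$ adds $O(k+1)$ to the sum in (3). A frame with $(U,A)=(0,0)$ adds three bits with probability at most $4^{-k-1}$. By (15), the expected cost of the epoch is

$$O(n_j')\sum_{k\ge0}2^k\big((k+1)e^{-5k}+4^{-k}\big)=O(j^{1/3}).$$

Together with (13), this gives $\rho_T=O(T^{1/3})$. ∎

### E. Proof of Proposition 1

**(i)** Both terminals now know the slack. In slot $t$, code losslessly if $B_{t-1}<D_{\max}$. Use $Q_+$ if $B_{t-1}\ge D_{\max}+c\log t$, and use $Q_-$ otherwise. This rule keeps $B_t\ge0$.

Choose $c_0>0$ so that the mean increment of the slack is at least $2c_0$ in slots that do not use $Q_+$, and at most $-2c_0$ in all sufficiently late slots that do. Define

$$W_t=\max_{0\le n\le t}\Big(\Big|\sum_{i=t-n+1}^t\big(d_i-\bar d(Q_i)\big)\Big|-c_0n\Big).$$

Azuma's inequality and a union bound over $n$ give $\Pr[W_t>x]\le c_2e^{-c_1x}$, with positive constants independent of $t$ and $c$.

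Going back to the last slot that did not use $Q_+$ shows that

$$B_t\le c\log t+W_t+O(1).$$

Going back to the last slot $\tau$ that did use $Q_+$ shows that

$$B_t\ge c\log\tau+c_0(t-\tau)-W_t\ge c\log t-W_t-O(1).$$

If there is no such slot, then $B_t\ge c_0t-W_t$, and the final bound still holds.

With $c=2/c_1$, the first branch of the rule is taken in slot $t$ with probability $O(t^{-2})$. Also $\mathbb EB_T=O(\log T)$. The claim follows from (3).

**(ii)** Fix $D'\in(D,1/2)$. Suppose that $n$ slots remain and that both terminals know $B$. Put

$$G=B-(D'-D)n,\qquad k=\lfloor(D'-D)n\rfloor.$$

If $G<0$ or $k=0$, send one bit losslessly. Otherwise, remain silent for $k$ slots, and prepend the number of errors to the next message using $\lceil\log_2(T+1)\rceil$ bits. Such a run is safe because $k\le B$. Each run removes a constant fraction of the remaining slots, so the reports cost $O(\log^2T)$ in total.

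Initially $G<0$. Apart from the last $O(1)$ slots, a lossless slot leaves $G\le D'$. A silent run changes $G$ by $D'k$ minus a $\mathrm{Binomial}(k,1/2)$ variable. By Hoeffding's inequality, the positive part of this change has mean at most $ke^{-\Omega(k)}$.

Each value of $n$ starts at most one run, so these means sum to $O(1)$. Since $G=B_T$ at the end, $\mathbb EB_T=O(1)$. Both scalar codes used are optimal, and (3) gives $\rho_T=O(\log^2T)$. ∎
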